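\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycoro}{Corollary}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{myrem}{Remark}[section]
\newcommand{\E}{\textsf{E}}
\renewcommand{\P}{\textsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\val}{\operatorname{val}}
\allowdisplaybreaks

\begin{document}

\title[Independent columns with arbitrary tails]{A Comparison Principle for Random Operators with Independent Normalized Columns and Arbitrary Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
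A random matrix with independent, centered, subgaussian unit columns distorts a set by at most a multiple of its Gaussian complexity. We show that this is one case of a comparison principle in which the shape of the tail is unrestricted.

Let $\zeta$ be any symmetric integrable random variable and let $\kappa>2$. Suppose that $A$ has independent, centered unit columns whose one-dimensional marginals have tails at most $2\P(|\zeta|>t)^\kappa$. We prove that the expected distortion of every bounded $T\subset\R^n$ is at most $C(\kappa)\,\E\sup_{x\in T}|\sum_i\zeta_ix_i|$, where the $\zeta_i$ are independent copies of $\zeta$. The statement is false for $\kappa<2$.

For $\alpha$-subexponential columns, $\alpha\in(0,2]$, this replaces Talagrand's $\gamma_\alpha$-functional by the Weibull width, which can be smaller by a power of the dimension. For columns of $\psi_\alpha$-norm of order $m^{-1/2}$, the resulting number of rows $m$ for constant distortion is optimal in the worst case for every subset of the sphere, in the range $m\ge C(\alpha)\log^{2/\alpha}(2n)$.
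\end{abstract}

\maketitle

\section{Introduction}

Dimension reduction, sketching and compressed sensing all use a random matrix $A\in\R^{m\times n}$ that nearly preserves the Euclidean norm on a set $T\subset\R^n$. In the column-wise model the columns $A_1,\dots,A_n$ are independent centered unit vectors, and the entries within a column may depend on each other in any way. The quantity of interest is the distortion $\sup_{x\in T}\bigl|\|Ax\|_2-\|x\|_2\bigr|$.

For subgaussian columns, Plan and Vershynin \cite{PV} bounded the expected distortion by the Gaussian complexity of $T$ times the subgaussian norm. Diao, Hu, Ulyanov and Wang \cite{DHUW} asked what remains of such results under heavier tails. For $\alpha$-subexponential columns they gave a bound in terms of $\gamma_\alpha(T)$. On the unit sphere of a $d$-dimensional subspace this functional has order $d^{1/\alpha}$, whereas the Gaussian complexity has order $\sqrt d$. Bartl and Mendelson \cite{BM} assumed a thin-shell bound and $\psi_\alpha$ growth of the moments up to order $\log n$, and recovered the Gaussian estimate up to a logarithm raised to the power $2/\alpha$. Finer results are available for special sets, such as the sphere and the sparse vectors \cite{ALPT,GLPT,Tikh}, and for special ensembles, such as sparse Johnson--Lindenstrauss transforms \cite{BDN}.

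The Gaussian complexity is the expected supremum of the canonical process whose variables have the tail assumed of the columns. This suggests the following question.
\begin{quote}
For an arbitrary tail and an arbitrary set, is the distortion controlled by a canonical process determined by that tail, with no loss depending on the dimension?
\end{quote}
The answer is positive if the tail is raised to a power smaller than $1/2$, and the threshold $1/2$ cannot be moved.

\subsection{Column-wise model with arbitrary tails}
For a symmetric integrable random variable $\zeta$ with independent copies $\zeta_1,\dots,\zeta_n$, put
\[
w_\zeta(T):=\E\sup_{x\in T}\Bigl|\sum_{i=1}^n\zeta_ix_i\Bigr|.
\]

\begin{mytheo}[Comparison principle]\label{thm:main}
Let $\kappa>2$ and let $\zeta$ be a symmetric integrable random variable. Let $A\in\R^{m\times n}$ have independent mean-zero columns with $\|A_i\|_2=1$ almost surely and
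\begin{equation}\label{eq:H}
\P(|\langle A_i,\theta\rangle|>t)\le 2\,\P(|\zeta|>t)^{\kappa}
\qquad\text{for all } i\le n,\ \theta\in S^{m-1},\ t>0 .
\end{equation}
Then, for every bounded $T\subset\R^n$,
\begin{equation}\label{eq:main}
\E\sup_{x\in T}\bigl|\|Ax\|_2-\|x\|_2\bigr|\le C(\kappa)\,w_\zeta(T).
\end{equation}
Moreover, for every nondecreasing convex $f:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:convex}
\E f\Bigl(\sup_{x\in T}\bigl|\|Ax\|_2-\|x\|_2\bigr|\Bigr)\le
\E f\Bigl(C(\kappa)\sup_{x\in T}\Bigl|\sum_i\zeta_ix_i\Bigr|\Bigr).
\end{equation}
If only $\|A_i\|_2\le1$ is assumed, both bounds hold with $\bigl|\|Ax\|_2-\|x\|_2\bigr|$ replaced by
\begin{equation}\label{eq:D}
D(x):=\frac{|q(x)|}{\|Ax\|_2+\|x\|_2},\qquad q(x):=\sum_{i\ne k}x_ix_k\langle A_i,A_k\rangle,\qquad D(0):=0.
\end{equation}
\end{mytheo}

For unit columns, $D(x)$ equals $\bigl|\|Ax\|_2-\|x\|_2\bigr|$. The constant does not depend on $\zeta$. This variable may be bounded, Gaussian, lognormal or Pareto, and its law may change with $m$ and $n$.

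\subsection{Column-wise \texorpdfstring{$\alpha$}{alpha}-subexponential model}
Let $\xi$ be symmetric with $\P(|\xi|>t)=e^{-t^\alpha}$. We call $w_\alpha(T):=w_\xi(T)$ the Weibull width of $T$. For this tail, the power $\kappa$ amounts to a change of scale. Write $\rad(T)=\sup_{x\in T}\|x\|_2$.

\begin{mycoro}\label{cor:alpha}
Let $\alpha\in(0,2]$ and $K>0$. Let $A$ have independent mean-zero columns with $\|A_i\|_2=1$ almost surely and $\|A_i\|_{\psi_\alpha}\le K$. Then, for every bounded $T\subset\R^n$,
\[
\E\sup_{x\in T}\bigl|\|Ax\|_2-\|x\|_2\bigr|\le C(\alpha)K\,w_\alpha(T).
\]
For every $u\ge0$, the supremum is at most $C(\alpha)K(w_\alpha(T)+u\rad(T))$ with probability at least $1-Ce^{-u^\alpha}$.
\end{mycoro}

The case $\alpha=2$ is the theorem of Plan and Vershynin. Generic chaining gives $w_\alpha(T)\le C(\alpha)(\gamma_\alpha(T)+\rad(T))$, so the corollary contains \cite[Theorem 1.2]{DHUW}. The argument there is written for $K\ge1$, while dimension reduction calls for $K$ of order $m^{-1/2}$. In that regime the corollary shows that $m\ge Cw_\alpha(T)^2$ rows suffice for small distortion of $T\subset S^{n-1}$. Both this condition and the exponent in \eqref{eq:H} are sharp in the following sense.

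\begin{myprop}\label{prop:sharp}
\begin{enumerate}[(a)]
\item For $0<\kappa<2$, inequality \eqref{eq:main} fails for every choice of $C(\kappa)$.
\item Let $\alpha\in(0,2]$ and $m\ge C(\alpha)\log^{2/\alpha}(2n)$. There is an $m\times n$ matrix with i.i.d.\ symmetric unit columns and $\|A_i\|_{\psi_\alpha}\le C(\alpha)/\sqrt m$ whose expected distortion exceeds $1$ on every $T\subset S^{n-1}$ with $w_\alpha(T)^2>9m$.
\end{enumerate}
\end{myprop}

\begin{myrem}
We do not settle the endpoint $\kappa=2$. Also, \eqref{eq:main} cannot be reversed for every matrix and set, since the distortion of $\{e_1\}$ is always zero.
\end{myrem}

\subsection{Methodological remarks}
The proofs in \cite{PV,DHUW} estimate increments and then apply generic chaining. For $\alpha<1$, chaining by increments loses even for the canonical process itself \cite{Bog}; see also \cite{HW}. In general one must treat separately a few coordinates that carry large jumps. In a quadratic problem these coordinates depend on the direction $Ax$, and changing them changes that direction.

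We resolve this circularity by a topological argument. We deform the linear function $\langle x,\cdot\rangle$ to zero through nonlinear functions, and show that the deformation needs to be estimated only at solutions of a self-consistency equation. The tool is the minimax critical value of a generating function, borrowed from symplectic topology \cite{Chap,Vit}.

At a solution, each exceptional column is correlated with a combination of the others. A random ordering retains half of the logarithmic improbability of this event, which explains the exponent $2$. Here we use Gaussian smoothing in the manner of the PAC-Bayesian method; see \cite{Oli}. Finally, Proposition \ref{prop:code} bounds the entropy of the possible exceptional sets. Its first lemma is a form of the selector theorem of Park and Pham \cite{PP}. The one deep result that we quote is the lower bound for random series of Bednorz, Martynek and Talagrand.

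Section 2 collects the tools, and Section 3 proves the entropy bound. Theorem \ref{thm:main} is proved in Section 4, and the other two statements in Section 5. Section 6 contains applications.

\section{Preliminaries}

Throughout Sections 2--4 we assume $2<\kappa\le3$, since decreasing $\kappa$ weakens \eqref{eq:H}. In these sections $C$ denotes a constant depending only on $\kappa$, whose value may change. We fix
\[
\rho=(\kappa/2)^{1/4}\in(1,2),\qquad b=\frac{\rho}{\rho-1},\qquad c_*=\frac{10}{\rho-1}.
\]
We use scales $\lambda_j=\lambda_0b^{-j}$, $j\in\mathbb Z$, with some $\lambda_0>0$. They satisfy $\sum_{l\ge j}\lambda_l=\rho\lambda_j$. For a vector $a$ and a set of indices $V$ we write $a(V)=\sum_{e\in V}a_e$. For a random vector $Y$, the quantity $\|Y\|_{\psi_\alpha}$ is the least $K$ such that $\E\exp(|\langle Y,\theta\rangle/K|^\alpha)\le2$ for all unit vectors $\theta$.

\subsection{Entropy}
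Let $H$ denote Shannon entropy and $\KL$ relative entropy. We use the variational inequality
\begin{equation}\label{eq:DV}
\E_QF\le\KL(Q\|P)+\log\E_Pe^F .
\end{equation}
Also, if $U$ takes finitely many values and $\E e^{Y_u}\le1$ for every $u$, then
\begin{equation}\label{eq:select}
\E Y_U\le H(U).
\end{equation}
This follows by applying Jensen's inequality to $\log\sum_u\P(U=u)e^{Y_u}$.

\subsection{Generic chaining for random series}
An increasing sequence $(\mathcal B_k)_{k\ge0}$ of partitions of $T$ is admissible if $|\mathcal B_0|=1$ and $|\mathcal B_k|\le2^{2^k}$. The cell of $\mathcal B_k$ containing $x$ is $B_k(x)$. The next result rests on the Bernoulli theorem of Bednorz and Lata\l a \cite{BL}.

\begin{mytheo}[{\cite[Theorem 11.7.1]{Tal}; see also \cite{BMar}}]\label{thm:tal}
Let $Z_e$ be finitely many independent random functions on a finite set $T$, and let $\varepsilon_e$ be independent random signs, independent of them. Suppose that $S=\E\max_{x\in T}|\sum_e\varepsilon_eZ_e(x)|\in(0,\infty)$. Then there are an admissible sequence $(\mathcal B_k)$ and numbers $\lambda(k,B)>0$, $B\in\mathcal B_k$, such that
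\[
\max_{x\in T}\sum_{k\ge0}2^k\lambda(k,B_k(x))\le CS,\qquad
\sum_e\E\min\Bigl\{1,\frac{|Z_e(x)-Z_e(y)|^2}{\lambda(k,B)^2}\Bigr\}\le C2^k\quad(x,y\in B).
\]
Here $C$ is absolute.
\end{mytheo}

After refining, we may assume that $\mathcal B_k$ consists of singletons for large $k$.

\subsection{A mean value inequality along critical points}

\begin{mylem}\label{lem:top}
Let $G,\phi_0,\dots,\phi_N\in C^\infty(\R^n)$, where each $\nabla\phi_j$ is bounded, $\phi_0=0$ and $\phi_N=\langle x,\cdot\rangle$. Suppose that $|\phi_j(y)-\phi_{j-1}(y)|\le\omega_j$ whenever $s,y\in\R^n$ and $t\in[0,1]$ satisfy
\begin{equation}\label{eq:crit}
y=\nabla G(s),\qquad s=(1-t)\nabla\phi_{j-1}(y)+t\nabla\phi_j(y).
\end{equation}
Then $|G(x)-G(0)|\le\sum_{j=1}^N\omega_j$.
\end{mylem}

\begin{proof}
Multiply $G$ by a smooth compactly supported cutoff equal to $1$ near the ball of radius $\max_j\sup\|\nabla\phi_j\|_2$. Then multiply all $\phi_j$ by a cutoff equal to $1$ near the ball of radius $\sup\|\nabla G\|_2$. This changes neither the solutions of \eqref{eq:crit} nor the values of the functions at them.

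\emph{Step 1: A critical value.} For smooth compactly supported $\phi$, put
\[
\mathcal S_\phi(s,y)=G(s)+\phi(y)-\langle s,y\rangle,\qquad
\val(\phi)=\inf_\gamma\sup_{v\in\R^n}\mathcal S_\phi(\gamma(v)).
\]
The infimum is over continuous $\gamma:\R^n\to\R^{2n}$ with $\gamma(v)=(v,v)$ outside a compact set. By Brouwer's theorem every such $\gamma$ meets $\{s+y=0\}$, where $\mathcal S_\phi$ is bounded below. Hence $\val(\phi)$ is finite, and clearly
\begin{equation}\label{eq:lip}
|\val(\phi)-\val(\phi')|\le\sup|\phi-\phi'|.
\end{equation}
We have $\|\nabla\mathcal S_\phi\|_2\to\infty$ at infinity and $\mathcal S_\phi(v,v)\to-\infty$. Therefore $\val(\phi)$ is a critical value of $\mathcal S_\phi$. Otherwise the negative gradient flow, cut off outside a thin band of levels around $\val(\phi)$, would push a nearly optimal $\gamma$ below $\val(\phi)$ while keeping it in the class. This is the usual deformation argument \cite{Rab}.

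The critical points solve $y=\nabla G(s)$, $s=\nabla\phi(y)$. For $\phi_0$ and $\phi_N$ the solution is unique, so $\val(\phi_0)=G(0)$ and $\val(\phi_N)=G(x)$.

\emph{Step 2: Its variation.} Fix $j$, $t\in[0,1]$ and $\delta>0$. Let $\psi=\phi_j-\phi_{j-1}$ and $\phi^t=\phi_{j-1}+t\psi$. Let $\tilde\psi$ be a smooth truncation of $\psi$ with $|\tilde\psi|\le\omega_j+2\delta$ and $\tilde\psi=\psi$ on the open set $O=\{|\psi|<\omega_j+\delta\}$. Consider the functions
\[
\phi^t+h\bigl((1-\mu)\psi+\mu\tilde\psi\bigr),\qquad \mu\in[0,1].
\]
As $h\to0$, the associated critical points stay bounded and accumulate only at critical points of $\mathcal S_{\phi^t}$. So for small $|h|$ they all have $y\in O$. On $O$ the function does not depend on $\mu$, and hence neither does the set of critical values. This set has measure zero by Sard's theorem. Since $\val$ is continuous in $\mu$, it is constant in $\mu$. Now \eqref{eq:lip} at $\mu=1$ gives
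\[
|\val(\phi^{t+h})-\val(\phi^t)|\le|h|(\omega_j+2\delta)
\]
for small $|h|$. As $t$ and $\delta$ are arbitrary, $|\val(\phi_j)-\val(\phi_{j-1})|\le\omega_j$.
\end{proof}

\section{An entropy bound for positive selector processes}

In this section $\Gamma$ is a finite set with costs $c_e\ge c_*$. The random set $W\subset\Gamma$ contains each $e$ independently with probability $e^{-c_e}$. We are given a finite set $T$, vectors $a^x\in[0,\infty)^\Gamma$ for $x\in T$, and $S>0$ with
\[
\E\max_{x\in T}a^x(W)\le S .
\]
The goal is to discard a little weight from each $a^x$ so that \emph{every} subset of its remaining large coordinates has a description not much longer than its cost.

\begin{myprop}\label{prop:code}
Let $X$ be a random element of $T$ and let $\mathcal J\subset\mathbb Z$ be finite. There are deterministic sets $R(x)\subset\Gamma$ and probability measures $\nu_j$ on the subsets of $\Gamma$ such that the numbers
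\[
r_j(x)=\max\Bigl\{\log\frac1{\nu_j(V)}-\rho^2c(V):\ V\subset\{e\notin R(x):a^x_e>\lambda_jc_e\}\Bigr\}\ge0
\]
satisfy $\E\bigl[a^X(R(X))+\sum_{j\in\mathcal J}\lambda_jr_j(X)\bigr]\le CS$.
\end{myprop}

We need four lemmas. The first follows the minimal fragment method of Park and Pham \cite{PP}, with a truncation in the spirit of \cite{BMM}. We prove it because we need unequal probabilities and a bound in expectation.

\begin{mylem}\label{lem:spread}
If a random set $W'$ satisfies $\P(V\subset W')\le8^{-|V|}e^{-c(V)}$ for all $V\subset\Gamma$, then $\E\max_xa^x(W')\le4S$.
\end{mylem}

\begin{proof}
Take $W$ independent of $W'$. For $x\in T$ and $t\ge0$, put
\[
\mathcal H(x,t)=\sum_{e\in W'\setminus W}(a^x_e-t)_++\sum_{e\in W}\bigl(a^x_e+\min\{a^x_e,t\}\bigr).
\]
Among the maximizers $(x,t)$, choose one for which $V=\{e\in W'\setminus W:a_e^x>t\}$ has the least size $k$. Let $Z=W\cup V$ and
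\[
\mathcal D(x',t')=\sum_{e\in Z}\bigl(a^{x'}_e+\min\{a^{x'}_e,t'\}\bigr)-2kt' .
\]
Since $a+\min\{a,t'\}-2t'\le(a-t')_+$, we have $\mathcal D\le\mathcal H$, with equality at $(x,t)$.

Fix a maximizer $(x',t')$ of $\mathcal D$ that depends only on $(Z,k)$. It also maximizes $\mathcal H$, and $\mathcal D=\mathcal H$ there. This equality forces $a_e^{x'}\le t'$ on $W'\setminus Z$. By minimality of $k$, it follows that $a^{x'}_e>t'$ on all of $V$. Optimality of $t'$ gives $|\{e\in Z:a_e^{x'}>t'\}|\le2k$. So, given $(Z,k)$, there are at most $4^k$ possible sets $V$.

Finally, $\max_xa^x(W')\le\max\mathcal H\le2\max_xa^x(Z)$. For fixed $V\subset Z$ with $|V|=k$,
\[
\P(W=Z\setminus V)\,\P(V\subset W')\le8^{-k}\,\P(W=Z).
\]
Summing over $V$, $Z$ and $k\ge0$ gives the bound $2S\sum_k2^{-k}=4S$.
\end{proof}

Let $\cE=(\cE_e)_{e\in\Gamma}$ have i.i.d.\ standard exponential coordinates. The next lemma is a multiscale relative of the random weighting estimates in \cite{BS}.

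\begin{mylem}\label{lem:couple}
Let $V_j\subset\Gamma$ be random sets indexed by finitely many integers $j$, and let $j(e)=\min\{j:e\in V_j\}$. They can be coupled with $\cE$ so that
\[
\sum_j\lambda_jH(V_j)\le\rho\,\E\sum_{e}\lambda_{j(e)}(\cE_e+4),
\]
where $\lambda_{j(e)}=0$ if $e$ lies in no $V_j$.
\end{mylem}

\begin{proof}
Reveal the events $\{j(e)=j\}$ in lexicographic order of $(j,e)$. Let $\pi_{ej}$ be the conditional probability of this event given the past. Put $\overline V_j=\bigcup_{l\le j}V_l$. The chain rule, the inequality $-(1-\pi)\log(1-\pi)\le\pi$, and $H(V_j\mid\overline V_j)\le\E|\overline V_j|$ give
\[
H(V_j)\le\E\sum_{e\in\overline V_j}\Bigl(2+\log\frac1{\pi_{e,j(e)}}\Bigr).
\]
Hence
\begin{equation}\label{eq:chainrule}
\sum_j\lambda_jH(V_j)\le\rho\,\E\sum_e\lambda_{j(e)}\Bigl(2+\log\frac1{\pi_{e,j(e)}}\Bigr).
\end{equation}

The revealing process can be generated from the independent uniform variables $\exp(-\cE_e)$. Let $e$ enter at the first $j$ with $\exp(-\cE_e)\le1-\prod_{l\le j}(1-\pi_{el})$. Given any history, these variables are independent and uniform on intervals, so the conditional probabilities are the required ones. With $h_{ej}=\sum_{l\le j}\pi_{el}$ we get
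\[
\log\frac1{\pi_{e,j(e)}}\le\cE_e+\log\frac{h_{e,j(e)}}{\pi_{e,j(e)}}.
\]
After multiplication by $\lambda_{j(e)}$, the last term has expectation
\[
\E\sum_j\lambda_j\pi_{ej}\log\frac{h_{ej}}{\pi_{ej}}\le\E\sum_j\lambda_jh_{ej}\le\rho\,\E\lambda_{j(e)}.
\]
Insert this into \eqref{eq:chainrule} and use $\rho\le2$.
\end{proof}

Let $Y$ take finitely many values, let $\beta=\beta(Y)\in[0,\infty)^\Gamma$, and let $Z=Z(\cE)\in[0,\infty)^\Gamma$ be integrable. Put $\mathsf F_Z(\beta)=\sup\E\langle\beta,Z\rangle$, the supremum being over all couplings of $Y$ with $\cE$.

\begin{mylem}\label{lem:minimax}
For every $L>0$ there is a set $U=U(Y)\subset\Gamma$ with
\[
L\,\E\beta(\Gamma\setminus U)+\mathsf F_Z(\beta\one_U)\le2\sup\E\sum_e\beta_e\min\{L,\E[Z_e\mid Y]\},
\]
where the supremum is again over couplings.
\end{mylem}

\begin{proof}
The functions $\E[Z\mid Y]$ form a bounded convex set in a finite-dimensional space. By the minimax theorem, the supremum on the right equals the minimum of $L\,\E\|\beta-\beta'\|_1+\mathsf F_Z(\beta')$ over $0\le\beta'(Y)\le\beta(Y)$. For a minimizer take $U=\{e:\beta'_e\ge\beta_e/2\}$.
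\end{proof}

\begin{mylem}\label{lem:trunc}
Let $Z_e=(\cE_e/c_e)\one_{\{\cE_e>c_e\}}$. For every coupling of $X$ with $\cE$,
\[
\E\sum_ea^X_e\min\{1,\E[Z_e\mid X]\}\le CS.
\]
\end{mylem}

\begin{proof}
Write $a=a^X$, and let $L\ge1$ be a constant to be chosen. Put $Z_e'=Z_e\one_{\{\cE_e>2Lc_e\}}$. The set $\{e:\cE_e>c_e\}$ has the law of $W$, so $Z-Z'$ contributes at most $2LS$. Let $\mu_e=\min\{1,\E[Z'_e\mid X]\}$. Given $(X,\cE)$, let $I$ contain each $e$ independently with probability $e^{-L}\mu_e$. It suffices to show that $v:=\E a(I)\le CS$.

\emph{Step 1: A large part of $I$ has small entropy.} For any coupling of $(X,I)$ with a copy $\cE'$ of $\cE$, let $W'=\{e:\E[\cE'_e\mid X,I]>4c_e\}$. The inequalities of Markov and Jensen give
\[
\P(V\subset W')\le2^{|V|}e^{-2c(V)}\le8^{-|V|}e^{-c(V)}.
\]
Thus $\E a(W')\le4S$ by Lemma \ref{lem:spread}. Apply Lemma \ref{lem:minimax} with $Y=(X,I)$, $\beta=a\one_I$, the vector $\cE/c=(\cE_e/c_e)_e$ and the level $16$. We obtain $U=U(X,I)\subset I$ with
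\begin{equation}\label{eq:U}
16\,\E a(I\setminus U)+\mathsf F_{\cE/c}(a\one_U)\le8v+128S .
\end{equation}
Let $I_j$ and $U_j$ be the parts of $I$ and $U$ on which $\lambda_j<a_e/c_e\le\lambda_{j-1}$. Lemma \ref{lem:couple} and \eqref{eq:U} give
\begin{equation}\label{eq:HU}
\E a(U)\ge\frac v2-8S,\qquad\sum_j\lambda_jH(U_j)\le18v+256S .
\end{equation}

\emph{Step 2: Small entropy forces small cost.} We claim that
\begin{equation}\label{eq:sample}
L\,\E c(U_j)\le3H(U_j)+5\,\E c(I_j).
\end{equation}
Order $\Gamma$ by nonincreasing cost. Let $\pi_e$ be the conditional probability of $e\in U_j$ given the part of $U_j$ preceding $e$. Put $\mathcal C=\{e:\pi_e\ge e^{-Lc_e}\}$, which is a function of $U_j$. By the chain rule,
\begin{equation}\label{eq:out}
L\,\E c(U_j\setminus\mathcal C)\le H(U_j).
\end{equation}
We have $\E\exp(c_eZ_e'/2)\le1+2e^{-Lc_e}$, and $\mathcal C$ is independent of $\cE$ given $X$. Hence \eqref{eq:select} yields
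\begin{equation}\label{eq:in}
\E\sum_{e\in\mathcal C}c_e\mu_e\le\E\sum_{e\in\mathcal C}c_eZ'_e\le2H(U_j)+4\,\E\sum_e\pi_e\le2H(U_j)+4\,\E c(I_j).
\end{equation}

Let $q_e$ be the conditional probability of $e\in I_j$ given $X$ and the parts of $I_j$ and $U_j$ preceding $e$. Let $\bar q_e=\P(e\in I_j\mid X)\le e^{-L}\mu_e$, and let $k_e$ be the relative entropy of the Bernoulli law with mean $q_e$ from the one with mean $\bar q_e$. For an initial segment $\Sigma$ of $\Gamma$,
\[
\sum_{e\in\Sigma}H(\one_{\{e\in I_j\}}\mid X)=H(I_j\cap\Sigma\mid X)\le H(I_j\cap\Sigma,\,U_j\cap\Sigma\mid X).
\]
Expand the right side by the chain rule. Deciding whether $e\in U_j$ costs at most $\log2$, and only when $e\in I_j$. Therefore $\sum_{e\in\Sigma}\E k_e\le\E|I_j\cap\Sigma|$. Summation by parts gives $\sum_ec_e\E k_e\le\E c(I_j)$.

By \eqref{eq:DV}, $Lq_e\le k_e+e^L\bar q_e\le k_e+\mu_e$. The event $\{e\in\mathcal C\}$ is determined by the past, so
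\[
L\,\E c(I_j\cap\mathcal C)=\E\sum_{e\in\mathcal C}c_eLq_e\le\E c(I_j)+\E\sum_{e\in\mathcal C}c_e\mu_e .
\]
With \eqref{eq:out} and \eqref{eq:in}, this proves \eqref{eq:sample}.

Multiply \eqref{eq:sample} by $\lambda_{j-1}=b\lambda_j$ and sum over $j$. By \eqref{eq:HU},
\[
v/2-8S\le(b/L)(59v+768S).
\]
The choice $L=236b$ gives $v\le CS$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:code}]
Let $Z$ be as in Lemma \ref{lem:trunc}. Lemmas \ref{lem:minimax} and \ref{lem:trunc} give sets $R(x)$ with
\[
\E a^X(R(X))+\mathsf F_Z(a^X\one_{\Gamma\setminus R(X)})\le CS.
\]
Let $V_j\subset\{e\notin R(X):a_e^X>\lambda_jc_e\}$ be any random sets. Since $\cE_e+4\le\rho c_e+c_eZ_e$, Lemma \ref{lem:couple} gives
\[
\sum_j\lambda_j\bigl(H(V_j)-\rho^2\E c(V_j)\bigr)\le\rho\,\mathsf F_Z(a^X\one_{\Gamma\setminus R(X)})\le CS .
\]
The quantity $\E[\log(1/\nu_j(V_j))-\rho^2c(V_j)]$ is convex in $\nu_j$ and linear in the conditional law of $V_j$ given $X$. Its infimum over measures $\nu_j$ of full support is $H(V_j)-\rho^2\E c(V_j)$. Its maximum over conditional laws is $\E r_j(X)$. The minimax theorem, applied for each $j$, completes the proof.
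\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We assume only $\|A_i\|_2\le1$ and bound the function $D$ of \eqref{eq:D}. Let $M$ be the matrix $A^\top A$ with its diagonal set to zero, so that $q(s)=\langle Ms,s\rangle$.

\subsection{Reductions}
We may assume that $T$ is finite, contains $0$, and is not $\{0\}$. Adding to $|\zeta|$ a small multiple of an independent exponential variable, and passing to the limit at the end, we may assume that $\zeta$ is unbounded. We rename $\zeta$ as $K\zeta$, where now $\E|\zeta|=e^{-c_*}$. The claim becomes $\E\max_TD\le CKw_\zeta(T)$.

Next we symmetrize. Let $A'$ be an independent copy of $A$ and $\tilde A=(A-A')/2$. Define $q'$, $\tilde q$ and $\tilde D$ accordingly. Then
\[
4\tilde q(x)=q(x)-2\sum_kx_k\langle A_k',Ax-x_kA_k\rangle+q'(x).
\]
Since $\kappa>2$, \eqref{eq:H} and Markov's inequality give $\E\langle A_i,\theta\rangle^2\le CK^2$ for unit $\theta$. Given $A$, the last two terms therefore have second moment at most $CK^2\|x\|_2^2(\|Ax\|_2+\|x\|_2)^2$. Also $\E\|A'x\|_2^2\le\|x\|_2^2$. So for each $x$, with conditional probability at least $1/2$, we have $D(x)\le C\tilde D(x)+CK\|x\|_2$. Hence
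\[
\E\max_TD\le C\,\E\max_T\tilde D+CK\rad(T).
\]
Khintchine's inequality gives $\rad(T)\le Cw_\zeta(T)$. From now on we may thus assume that the columns are symmetric and that
\begin{equation}\label{eq:H2}
\P(|\langle A_i,\theta\rangle|>Kt)\le4\,\P(|\zeta|>t)^\kappa\qquad(\|\theta\|_2\le1,\ t>0).
\end{equation}

\subsection{The chain and its jumps}
Fix an integer $\ell_*\ge1$ with $2^{\ell_*}\ge1/K$. A \emph{site} is a pair $e=(i,\ell)$ with $i\le n$ and $0\le\ell\le\ell_*$. In sums over sites, $i$ and $\ell$ denote the components of $e$. Put
\[
p_e=1\quad(\ell=0),\qquad p_e=\P(|\zeta|>2^{\ell-1})\quad(\ell\ge1).
\]
Let $\Gamma$ be the set of sites with $\ell\ge1$. On $\Gamma$, the cost $c_e=\log(1/p_e)$ is at least $c_*$ and is nondecreasing in $\ell$. With independent selectors $\delta_e$ of mean $p_e$ and independent signs $\varepsilon_e$, set
\[
S=\E\max_{x\in T}\Bigl|\sum_e\varepsilon_e\delta_e2^\ell x_i\Bigr|.
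\]

For fixed $i$, the symmetric variable $Y=\sum_{\ell\ge1}\varepsilon_e\delta_e2^\ell$ satisfies, for all $t\ge0$,
\[
\E(|Y|-t)_+\le\sum_{\ell\ge1:\,2^{\ell+1}>t}2^{\ell+1}\P(|\zeta|>2^{\ell-1})\le\E(8|\zeta|-t)_+ .
\]
Thus $\E g(Y)\le\E g(8\zeta)$ for every convex $g$. Apply this one coordinate at a time, and use Jensen's inequality for the sites with $\ell=0$. This gives
\begin{equation}\label{eq:S}
S\le(8+e^{c_*})\,w_\zeta(T).
\end{equation}

Apply Theorem \ref{thm:tal} to $Z_e(x)=\delta_e2^\ell x_i$, and put $\lambda_0=\max\{2S,\lambda(0,T)\}\le CS$. In each cell $B$ fix a point $z_B$ of least Euclidean norm. For $x\in T$ and $j\in\mathbb Z$, define
\[
k_j=\min\{k:\lambda(k,B_k(x))\le\lambda_j\},\qquad n_j=\sum_{1\le l\le j}2^{k_l},
\]
\[
z^j=z_{B_{k_j}(x)},\qquad u^j=x-z^j,\qquad d^j=z^j-z^{j-1}.
\]
Then $\|z^j\|_2\le\|x\|_2$. For $j\le0$ we have $z^j=0$ and $n_j=0$. There is $j_+\ge1$ with $z^j=x$ for all $j\ge j_+$ and all $x$.

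We call $(k_j,B_{k_j}(x))$ the \emph{node} of $x$ at time $j$. It determines $k_l$ and $z^l$ for all $l\le j$. We give a pair $(k,B)$ the weight $e^{-2^{k+1}}$. These weights sum to at most $1$.

If $k_j=k\ge1$, then $\lambda_j<\lambda(k-1,B_{k-1}(x))$. Summing geometric series, we get
\begin{equation}\label{eq:nj}
\sum_j\lambda_jn_j=\rho\sum_{j\ge1}\lambda_j2^{k_j}\le CS .
\end{equation}
Write $\varphi_j(v)=\sum_ep_e\min\{1,4^\ell v_i^2/\lambda_j^2\}$. Both $z^j$ and $z^{j-1}$ lie in $B_{k_{j-1}}(x)$, so Theorem \ref{thm:tal} gives
\begin{equation}\label{eq:phi}
\varphi_j(u^j)+\varphi_j(d^j)\le C2^{k_j}.
\end{equation}

We stop each site at its first large increment, and record what is left:
\[
\tau_e=\min\{j\ge1:2^\ell|d_i^j|>\lambda_j\},\qquad a^x_e=2^\ell\bigl|u_i^{\tau_e-1}\bigr|.
\]
If there is no such $j$, we put $\tau_e=\infty$ and $a_e^x=0$. The set $\{e:\tau_e\le j\}$ is determined by the node at time $j$. By \eqref{eq:phi},
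\begin{equation}\label{eq:stopped}
\sum_{e:\,\tau_e\le j}p_e\le Cn_j .
\end{equation}

The following lemma is proved as the decomposition theorems in \cite{BMar,Tal} are.

\begin{mylem}\label{lem:pos}
$\E\max_{x\in T}\sum_e\delta_ea_e^x\le CS$.
\end{mylem}

\begin{proof}
We first show that $\sum_ep_ea^x_e\le CS$ for each $x$. The sites with $a_e^x\le2\lambda_{\tau_e-1}$ contribute at most $CS$, by \eqref{eq:stopped} and \eqref{eq:nj}. For any other site, let $l\in[0,\tau_e-1]$ be the least index with $a_e^x>2\lambda_l$. Then
\[
2^\ell|u_i^l|\ge a_e^x-\sum_{j>l}\lambda_j\ge a_e^x/2>\lambda_l .
\]
So the sites with $l\ge1$ contribute at most $\sum_{l\ge1}2\lambda_{l-1}\varphi_l(u^l)\le CS$.

For $l=0$, put $t_e=2^\ell|x_i|$ and $Y=\max_e\delta_et_e$. Then $\E Y\le S\le\lambda_0/2$. For $t\ge\lambda_0$ we thus have $\P(Y>t)\le1/2$, and independence gives $\sum_ep_e\one_{\{t_e>t\}}\le2\P(Y>t)$. Integrating, $\sum_ep_et_e\one_{\{t_e>\lambda_0\}}\le2S$. These sites therefore contribute at most $4S$.

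Now write
\[
\sum_e\varepsilon_e\delta_e2^\ell x_i=\sum_{e:\,\tau_e<\infty}\varepsilon_e\delta_e2^\ell u_i^{\tau_e-1}+\sum_{j\ge1}\Xi_j,\qquad
\Xi_j=\sum_{e:\,\tau_e>j}\varepsilon_e\delta_e2^\ell d_i^j .
\]
The sum $\Xi_j$ depends on $x$ only through its node. Its terms are bounded by $\lambda_j$, so $\E e^{|\Xi_j|/\lambda_j}\le2e^{\varphi_j(d^j)}$. Averaging over nodes with their weights gives $\E\max_x(|\Xi_j|/\lambda_j-C2^{k_j})_+\le C$. By \eqref{eq:nj}, $\E\max_x\sum_j|\Xi_j|\le CS$.

Hence the first sum on the right has expected maximum at most $CS$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} now give $\E\max_x\sum_e(\delta_e-p_e)a_e^x\le CS$.
\end{proof}

\subsection{An estimate for a fixed node}
Fix a smooth odd function $\chi$ that is nondecreasing and concave on $[0,\infty)$, with $\chi(t)=t$ on $[-1,1]$ and $|\chi|\le2$. Put $\chi_{-1}=0$, $\chi_\ell(t)=2^\ell\chi(2^{-\ell}t)$ for $0\le\ell<\ell_*$, and $\chi_{\ell_*}(t)=t$. Let $\psi_\ell=\chi_\ell-\chi_{\ell-1}$. Then
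\[
\psi_\ell'\ge0,\qquad\sum_\ell\psi'_\ell=1,\qquad|\psi_\ell(t)|\le|\chi_\ell(t)|\le2^{\ell+1}\quad\text{for }|t|\le1/K.
\]
A site $e\in\Gamma$ is \emph{active} at $y\in\R^n$ if $|y_i|>2^{\ell-1}$. If it is not active, then $\psi_\ell(y_i)=\psi_\ell'(y_i)=0$.

Fix a time $j$ and a node. Let $I_0=\{i:\tau_{(i,0)}\le j\}$, so that $|I_0|\le Cn_j$. For $i\notin I_0$, the levels $\ell$ with $\tau_{(i,\ell)}>j$ form an interval $\{0,\dots,\ell_i\}$. On the cube $[-1/K,1/K]^n$ define
\[
\Psi(y)=\Bigl|\sum_{i\notin I_0}F_i(y_i)\Bigr|+\bigl|\{i\notin I_0:|y_i|>2^{\ell_i}\}\bigr|,\qquad F_i=\lambda_j^{-1}d_i^j\chi_{\ell_i}.
\]
For $j\le0$ we have $\Psi=0$. Each $F_i$ is bounded by $2$ on $[-1/K,1/K]$ and is linear on $[-2^{\ell_i},2^{\ell_i}]$. Therefore
\begin{equation}\label{eq:quasi}
\Psi\bigl(\tfrac14(y^1+\dots+y^4)\bigr)\le5\bigl(\Psi(y^1)+\dots+\Psi(y^4)\bigr).
\end{equation}

Put $\sigma(z)=1+\|Az\|_2/\|z\|_2$ and $\sigma(0)=1$. Note that $\E\sigma(z)\le2$.

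\begin{mylem}\label{lem:node}
There is $\Lambda=\Lambda(\kappa)\ge4$ with the following property. Fix $j$, a node, and a set $V\subset\Gamma$ with at most one site in each coordinate. Let $I$ be the union of $I_0$ and the coordinates of $V$. There is a random variable $\mathcal Z>0$ with $\E\mathcal Z\le1$ such that the following holds for every realization of $A$. Suppose that
\[
s=\beta z^{j-1}+\beta'z^j+h,\quad\operatorname{supp}h\subset I,\quad
\|\beta z^{j-1}\|_2,\ \|\beta'z^j\|_2,\ \|h\|_2,\ \|As\|_2\le1,
\]
and that all sites of $V$ are active at $y=Ms/(\Lambda K)$. Then $\|y\|_\infty\le1/K$ and
\begin{equation}\label{eq:node}
\max\bigl\{\rho^3c(V),\ \Psi(y)/40\bigr\}\le\log\bigl(\mathcal Z\,\sigma(z^{j-1})\,\sigma(z^j)\bigr)+3|V|+2+Cn_j .
\end{equation}
\end{mylem}

\begin{proof}
We have $|(Ms)_i|\le\|As\|_2+|s_i|\le4$, which gives the bound on $\|y\|_\infty$.

\emph{Step 1: Exponential moments.} For $\gamma=(\gamma',\gamma'',(\gamma_i)_{i\in I})$, put
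\[
s(\gamma)=\gamma'\frac{z^{j-1}}{\|z^{j-1}\|_2}+\gamma''\frac{z^j}{\|z^j\|_2}+\frac1{\sqrt{|I|}}\sum_{i\in I}\gamma_ie_i,
\]
omitting the terms that are undefined. Let $\Lambda_0\le\Lambda/8$ be a constant to be chosen. For an ordering $\prec$ of $\{1,\dots,n\}$, define
\[
\theta_i=\sum_{k\prec i}s(\gamma)_kA_k,\qquad
\eta_i=\frac{\langle A_i,\theta_i\rangle}{\Lambda_0K}\one_{\{\|\theta_i\|_2\le\Lambda_0\}},
\]
\[
\Phi_1=\kappa\sum_{e\in V}c_e\one_{\{|\eta_i|>2^{\ell-1}\}},\qquad\Phi_2=\Psi(\bar\eta),\qquad\bar\eta=2\Lambda_0\eta/\Lambda.
\]
Fix $(\gamma,\prec)$. Given the preceding columns, $\eta_i$ is symmetric and bounded by $1/K$. By \eqref{eq:H2}, $|\eta_i|$ exceeds $2^{\ell-1}$ with conditional probability at most $4p_e^\kappa$. Successive conditioning gives $\E e^{\Phi_1}\le5^{|V|}$.

Likewise, for $i\notin I_0$, the conditional mean of $\exp\bigl(\pm F_i(\bar\eta_i)+\one_{\{|\bar\eta_i|>2^{\ell_i}\}}\bigr)$ is at most
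\[
1+C\sum_{\ell\le\ell_i}p_{(i,\ell)}4^\ell(d_i^j/\lambda_j)^2+Cp_{(i,\ell_i+1)}.
\]
Here we used that $F_i$ is odd and bounded. The last term is absent if $\ell_i=\ell_*$. Otherwise the site $(i,\ell_i+1)$ has been stopped by time $j$. So \eqref{eq:phi} and \eqref{eq:stopped} give $\E e^{\Phi_2}\le e^{Cn_j}$.

Let $P$ be the law of a standard Gaussian $\gamma$ and an independent uniform ordering. Put
\[
\mathcal Z=\tfrac12\bigl(5^{-|V|}\E_Pe^{\Phi_1}+e^{-Cn_j}\E_Pe^{\Phi_2}\bigr).
\]
Then $\E\mathcal Z\le1$.

\emph{Step 2: Change of measure.} Fix $A$ and $s$. We can write $s=s(\bar\gamma)$ with $\|\bar\gamma\|_2^2\le|I|+2$. Under $Q$, let the ordering be uniform, and let $\gamma$ be an independent Gaussian vector with mean $\bar\gamma$ and independent coordinates. Their standard deviations are $1/\sigma(z^{j-1})$, $1/\sigma(z^j)$ and $1,\dots,1$. Then
\[
\KL(Q\|P)\le1+|I|/2+\log\bigl(\sigma(z^{j-1})\sigma(z^j)\bigr).
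\]
By \eqref{eq:DV}, both $\E_Q\Phi_1$ and $\E_Q\Phi_2$ are at most the right side of \eqref{eq:node}.

The perturbation $g=s(\gamma)-s$ satisfies $\E_Q\|g\|_2^2\le3$ and $\E_Q\|Ag\|_2^2\le3$. Generate the ordering by i.i.d.\ uniform labels $t_k\in[0,1]$. For fixed vectors $v_k$, the process $(1-t)^{-1}\sum_kv_k(\one_{\{t_k\le t\}}-t)$ is a martingale. Doob's inequality on $[0,1/2]$, together with the symmetry $t\mapsto1-t$, gives
\[
\E\max_i\Bigl\|\sum_{k\prec i}v_k\Bigr\|_2^2\le2\Bigl\|\sum_kv_k\Bigr\|_2^2+16\sum_k\|v_k\|_2^2 .
\]
Taking $v_k=s(\gamma)_kA_k$, we get $Q(\max_i\|\theta_i\|_2>\Lambda_0)\le C_1/\Lambda_0^2$ with an absolute $C_1$. Choose $\Lambda_0$, and then $\Lambda\ge8\Lambda_0$, so that
\[
\frac{C_1}{\Lambda_0^2}\le\frac18,\qquad\frac12-\frac{C_1}{\Lambda_0^2}-\frac{4\Lambda_0}\Lambda\ge\frac1{2\rho}.
\]

\emph{Step 3: Lower bounds under $Q$.} For every ordering,
\begin{equation}\label{eq:split}
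\Lambda Ky_i=\Bigl\langle A_i,\sum_{k\prec i}s_kA_k\Bigr\rangle+\Bigl\langle A_i,\sum_{k\succ i}s_kA_k\Bigr\rangle .
\end{equation}
The two terms have the same law. So the first has modulus at least $\Lambda K|y_i|/2$ with probability at least $1/2$. Given the ordering, passing from $s$ to $s+g$ adds to it a centered Gaussian variable $N$. For any such $N$, any real $a$ and $0<\delta\le1/2$, we have $\P(|a+N|<\delta|a|)\le\delta$, because a centered Gaussian density is at most $1/(4|t|)$ at the point $t$. Take $\delta=4\Lambda_0/\Lambda$. We obtain $Q(|\eta_i|\ge|y_i|)\ge1/(2\rho)$. Since the sites of $V$ are active,
\[
\E_Q\Phi_1\ge\frac{\kappa}{2\rho}\,c(V)=\rho^3c(V).
\]

Now form the four vectors $\bar\eta$ given by $s\pm g$ and by the ordering and its reverse. They have the same law. With probability at least $1/2$ none of them is truncated, and then their average is $y$ by \eqref{eq:split}. So \eqref{eq:quasi} gives $\Psi(y)\le40\,\E_Q\Phi_2$.
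\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $X=X(A)$ maximize $D$ on $T$. Choose $j_-\le0$ with $a_e^x\le\lambda_{j_-}c_e$ for all $x\in T$ and $e\in\Gamma$. By Lemma \ref{lem:pos}, Proposition \ref{prop:code} applies to $X$ with $\mathcal J=\{j_-+1,\dots,j_+\}$. It gives deterministic $R(x)$, $\nu_j$ and $r_j(x)$. Add to $R(x)$ all sites with $\ell=0$. Their weight is at most $CS$ by Lemma \ref{lem:pos}, since $\delta_e=1$ for them. Thus
\begin{equation}\label{eq:budget}
\E\Bigl[a^X(R(X))+\sum_{j\in\mathcal J}\lambda_jr_j(X)\Bigr]\le CS .
\end{equation}

\emph{Step 1: The deformation.} Fix $A$ and $x\in T\setminus\{0\}$. Put $J_e=\tau_e$ for $e\in R(x)$. For the other sites, let $J_e$ be the smaller of $\tau_e$ and $\min\{j:a_e^x>\lambda_jc_e\}$. Define
\[
\phi_j(y)=\sum_{e:\,J_e\le j}x_i\psi_\ell(y_i)+\sum_{e:\,J_e>j}z_i^j\psi_\ell(y_i).
\]
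Then $\phi_{j_-}=0$ and $\phi_{j_+}=\langle x,\cdot\rangle$. Put
\[
N(v)=3(v^2+\|x\|_2^4)^{1/4},\qquad G(s)=\frac1{\Lambda K}\int_0^{q(s)}\frac{dv}{2N(v)},\qquad
\text{so that}\quad\nabla G(s)=\frac{Ms}{\Lambda K\,N(q(s))}.
\]
Since $|q(x)|\le\max\{\|Ax\|_2^2,\|x\|_2^2\}$, we have $N(q(x))\le6(\|Ax\|_2+\|x\|_2)$. Hence
\begin{equation}\label{eq:DG}
D(x)\le12\Lambda K\,|G(x)-G(0)| .
\end{equation}

\emph{Step 2: Solutions of \eqref{eq:crit}.} Let $(s,y,t)$ be a solution for some $j\in\mathcal J$. In each coordinate that has an active site $e\in\Gamma$ with $J_e\le j$, select the highest such site. Let $V$ be the set of selected sites, and let $I$ be as in Lemma \ref{lem:node}.

Each $s_i$ is a convex combination of $x_i$, $z_i^{j-1}$ and $z_i^j$. For $i\notin I$ it equals $(1-t)z_i^{j-1}+tz_i^j$. Hence
\[
s=(1-t)z^{j-1}+tz^j+h,\quad\operatorname{supp}h\subset I,\quad\|h\|_2\le3\|x\|_2,\quad\|As\|_2^2\le|q(s)|+3\|x\|_2^2 .
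\]
So Lemma \ref{lem:node} applies to $s/N(q(s))$, and \eqref{eq:node} holds for this $V$ and $y$.

We have
\[
\phi_j(y)-\phi_{j-1}(y)=\sum_{J_e=j}u_i^{j-1}\psi_\ell(y_i)+\sum_{\tau_e>j}d_i^j\psi_\ell(y_i)-\sum_{J_e\le j<\tau_e}d_i^j\psi_\ell(y_i).
\]
The second sum has modulus at most $\lambda_j\Psi(y)$. In the third sum only active sites of $\Gamma$ contribute, and they satisfy $2^\ell|d_i^j|\le\lambda_j$. Summing a geometric series in each coordinate bounds it by $4\lambda_j|V|$.

In the first sum, a site of $R(x)$ contributes at most $2a_e^x$. Any other site with $J_e=j$ satisfies
\[
2^\ell|u_i^{j-1}|\le a_e^x+\sum_{l\ge j}\lambda_l\le2\lambda_{j-1}c_e,
\]
and contributes only if it is active. Again we sum a geometric series in each coordinate, and use that $c_e$ is nondecreasing in $\ell$. These sites contribute at most $8\lambda_{j-1}c(V)$. Altogether,
\begin{equation}\label{eq:incr}
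|\phi_j(y)-\phi_{j-1}(y)|\le2\sum_{e\in R(x),\,J_e=j}a_e^x+C\lambda_j\bigl(c(V)+\Psi(y)\bigr).
\end{equation}

\emph{Step 3: The union bound.} For $j\ge1$, a node $(k,B)$ and a set $V$ as in Lemma \ref{lem:node}, let $V'=\{e\in V:\tau_e\le j\}$. Give these data the weight
\[
\mathsf w=e^{-2^{k+1}}\exp\Bigl(-c(V')-\sum_{\tau_e\le j}p_e\Bigr)\nu_j(V\setminus V').
\]
The weights sum to at most $1$. For $j\le0$ there is a single node. In that case we use only the sets $V\ne\emptyset$, with $\mathsf w=\nu_j(V)$. Summing over all data at time $j$, put
\[
Y_j=\log\Bigl(1+\sum\mathsf w\,\mathcal Z\Bigr),\qquad Y'=\log\Bigl(1+\sum_{k}\sum_{B\in\mathcal B_k}e^{-2^{k+1}}\sigma(z_B)\Bigr).
\]
These variables do not depend on $x$. We have $\E Y'\le2$, and $\E Y_j\le1$ for $j\ge1$. For $j\le0$,
\[
\E Y_j\le1-\nu_j(\emptyset)\le\log(1/\nu_j(\emptyset))\le\E r_j(X).
\]
By \eqref{eq:budget},
\begin{equation}\label{eq:Y}
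\lambda_0\E Y'+\sum_{j\in\mathcal J}\lambda_j\E Y_j\le CS .
\end{equation}

Return to the set $V$ of Step 2. Every $e\in V\setminus V'$ has $J_e\le j<\tau_e$, so $e\notin R(x)$ and $a_e^x>\lambda_jc_e$. By the definition of $r_j(x)$ and by \eqref{eq:stopped},
\[
\log\mathcal Z\le Y_j+\log(1/\mathsf w)\le Y_j+\rho^2c(V)+r_j(x)+Cn_j ,
\]
unless $j\le0$ and $V=\emptyset$. In that excluded case $c(V)+\Psi(y)=0$. For $j\ge1$, both $\log\sigma(z^{j-1})$ and $\log\sigma(z^j)$ are at most $Y'+2n_j$. For $j\le0$ they vanish.

Insert these bounds into \eqref{eq:node}. The additive constant $2$ is at most $2|V|+2n_j$, and $5|V|\le(\rho^3-\rho^2)c(V)/2$ by the choice of $c_*$. So we can solve for $c(V)$, and then bound $\Psi(y)$. In all cases,
\begin{equation}\label{eq:final}
c(V)+\Psi(y)\le C\bigl(Y_j+r_j(x)+n_j+Y'\one_{\{j\ge1\}}\bigr).
\end{equation}

\emph{Step 4: The expectation bound.} The right side of \eqref{eq:final} does not depend on the solution $(s,y,t)$. Lemma \ref{lem:top}, with \eqref{eq:DG}, \eqref{eq:incr} and \eqref{eq:nj}, gives for every $x\in T$
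\[
D(x)\le CK\Bigl(S+a^x(R(x))+\lambda_0Y'+\sum_{j\in\mathcal J}\lambda_j\bigl(Y_j+r_j(x)\bigr)\Bigr).
\]
Put $x=X$ and take expectations. By \eqref{eq:budget}, \eqref{eq:Y} and \eqref{eq:S}, $\E\max_TD\le CKw_\zeta(T)$. This proves \eqref{eq:main}.

\emph{Step 5: Convex functions.} We return to the notation of the theorem. Let $Y=\sup_TD$ and $Z=\sup_T|\sum_i\zeta_ix_i|$. Place $N$ independent copies of $A$ side by side. Apply the expectation bound to this matrix and to the union of $N$ copies of $T$, one in each block of coordinates. For independent copies of $Y$ and $Z$, this gives
\[
\E\max_{r\le N}Y^{(r)}\le C\,\E\max_{r\le N}Z^{(r)}.
\]
Let $Y^*$ be the decreasing rearrangement of $Y$. The left side equals $\int_0^1Y^*(v)N(1-v)^{N-1}dv$, which lies between $e^{-1}N\int_0^{1/N}Y^*$ and $N\int_0^{1/N}Y^*$. The same holds for $Z$. Taking $N=\lceil1/u\rceil$, we get $\int_0^uY^*\le C\int_0^uZ^*$ for all $u\in(0,1]$. The Hardy--Littlewood--P\'olya majorization theorem gives \eqref{eq:convex}.
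\end{proof}

\section{Proofs of Corollary \ref{cor:alpha} and Proposition \ref{prop:sharp}}

\begin{proof}[Proof of Corollary \ref{cor:alpha}]
We have $\P(|\langle A_i,\theta\rangle|>t)\le2e^{-(t/K)^\alpha}$. So \eqref{eq:H} holds with $\kappa=3$ and $\zeta=3^{1/\alpha}K\xi$, and the expectation bound follows.

Lata\l a and Strzelecka \cite{LS} compared weak and strong moments for independent centered variables with $\|\xi_i\|_{L^{2p}}\le a\|\xi_i\|_{L^p}$ for all $p\ge2$. Their theorem gives, for $p\ge2$,
\[
\Bigl\|\sup_{x\in T}\Bigl|\sum_i\xi_ix_i\Bigr|\Bigr\|_{L^p}\le C(\alpha)\Bigl(w_\alpha(T)+\sup_{x\in T}\Bigl\|\sum_i\xi_ix_i\Bigr\|_{L^p}\Bigr).
\]
The last supremum is at most $C(\alpha)p^{1/\alpha}\rad(T)$ by the moment estimates in \cite{GK,HMO}. Apply \eqref{eq:convex} with $f(t)=t^p$, and then Markov's inequality with $p=u^\alpha$. For $u^\alpha<2$ the claim is trivial.
\end{proof}

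\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) It is enough to treat $1<\kappa<2$. Let the columns be uniform on $\{\pm e_1,\dots,\pm e_m\}$, so that $A$ is the CountSketch matrix. By Chebyshev's inequality, \eqref{eq:H} holds for the symmetric $\zeta$ with $|\zeta|\le1$ and
\begin{equation}\label{eq:count}
\P(|\zeta|>t)=\min\{1,(mt^2)^{-1/\kappa}\},\qquad0<t<1 .
\end{equation}
This variable satisfies $\E\zeta^2\le\frac{\kappa}{\kappa-1}m^{-1/\kappa}$. Take $n=\lceil2\sqrt m\rceil$ and $T=S^{n-1}$. Then $w_\zeta(T)^2\le n\E\zeta^2\to0$ as $m\to\infty$. But with probability at least $1/2$ two columns are parallel, and then the distortion is at least $1$.

(b) Let $\bar\xi_i=\xi_i\one_{\{|\xi_i|\le\sqrt m\}}$, and let $U_i$ be independent and uniform on $S^{m-2}$. Put
\[
A_i=\Bigl(\bar\xi_i/\sqrt m,\ \sqrt{1-\bar\xi_i^2/m}\;U_i\Bigr).
\]
These are symmetric unit vectors with $\|A_i\|_{\psi_\alpha}\le C(\alpha)/\sqrt m$. The assumption on $m$ gives $n\E|\xi_1-\bar\xi_1|\le1$. Looking at the first row, $\E\sup_T\|Ax\|_2\ge(w_\alpha(T)-1)/\sqrt m$. This exceeds $2$ when $w_\alpha(T)>3\sqrt m$.
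\end{proof}

\section{Applications}

\subsection{Johnson--Lindenstrauss and subspace embeddings}
Let $A$ be as in Corollary \ref{cor:alpha}, with $K=K_0/\sqrt m$. If $\alpha\le1$ and $T\subset S^{n-1}$ has $N\ge2$ points, the moment estimates of \cite{HMO} give
\[
w_\alpha(T)\le C(\alpha)\Bigl(\sqrt{\log N}+\log^{1/\alpha}N\cdot\max_{x\in T}\|x\|_\infty\Bigr).
\]
So, if $\|x\|_\infty\le\log^{1/2-1/\alpha}N$ on $T$, the Gaussian number of rows $C(\alpha)K_0^2\delta^{-2}\log N$ gives expected distortion at most $\delta$.

If $T$ is the unit sphere of a $d$-dimensional subspace, then $w_\zeta(T)^2\le d\,\E\zeta^2$. Hence $C(\alpha)K_0^2\delta^{-2}d$ rows suffice for every $\alpha\in(0,2]$. The functional $\gamma_\alpha$ would give $d^{2/\alpha}$ in place of $d$.

Theorem \ref{thm:main} also bounds the distortion of an arbitrary set under CountSketch, through \eqref{eq:count} with any $\kappa>2$. For subspaces it gives small constant distortion with $C(\kappa)d^\kappa$ rows. This is close to the known optimal order $d^2$ \cite{NN}, although only marginal tails were used.

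\subsection{The restricted isometry property}
Let $T$ be the set of $s$-sparse unit vectors. Then $w_\zeta(T)$ is the expected Euclidean norm of the $s$ largest of $|\zeta_1|,\dots,|\zeta_n|$. Under the assumptions of Corollary \ref{cor:alpha}, the expected distortion is therefore at most $C(\alpha)K\sqrt s\log^{1/\alpha}(en/s)$.

Suppose instead that the marginals of the independent centered unit columns have $L^p$-norm at most $K$, with $p>4$. For $2<\kappa<p/2$, take $\P(|\zeta|>t)=\min\{1,(K/t)^{p/\kappa}\}$. The bound becomes $C(p,\kappa)K\sqrt s\,(n/s)^{\kappa/p}$. Rates of these two forms were obtained in \cite{ALPT,GLPT} by arguments specific to sparse vectors.

\subsection{Columns without normalization}
For symmetric columns, a thin-shell event can replace exact normalization.

\begin{mycoro}
Let $A\in\R^{m\times n}$ have independent symmetric columns, of arbitrary norms, that satisfy \eqref{eq:H} with $\kappa>2$. For $\delta\in(0,1]$, let $\mathcal F$ be the event that $\bigl|\|A_i\|_2^2-1\bigr|\le\delta$ for all $i$. Then, for every $T\subset S^{n-1}$,
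\[
\E\Bigl[\one_{\mathcal F}\sup_{x\in T}\bigl|\|Ax\|_2-1\bigr|\Bigr]\le\delta+C(\kappa)\,w_\zeta(T).
\]
\end{mycoro}

\begin{proof}
The columns $\tilde A_i=\frac12A_i\one_{\{\|A_i\|_2\le2\}}$ are symmetric, have norm at most $1$, and satisfy \eqref{eq:H}. On $\mathcal F$ we have $A=2\tilde A$ and $\bigl|\|Ax\|_2^2-1\bigr|\le4|\tilde q(x)|+\delta$ for $x\in T$. Dividing by $\|Ax\|_2+1$ gives $\bigl|\|Ax\|_2-1\bigr|\le4\tilde D(x)+\delta$. Apply Theorem \ref{thm:main} to $\tilde A$.
\end{proof}

\end{document}
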